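# Hierarchical Overlapping Coordination of Separable Convex Design Problems at a Rate Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) solves a design problem by switching between decompositions and solving the subproblems of each in parallel. This article constructs decompositions with a guaranteed rate for separable convex problems in which $n$ subsystems are coupled by $m$ linear constraints. We assume a feasible starting point, a bound $U$ on its optimality gap, and the absence of duality gaps in the subproblems, which holds for bounded domains. A randomized HOC algorithm then stays exactly feasible and reaches accuracy $\varepsilon$ in an expected $O(m\log n\log(U/\varepsilon))$ rounds, using subproblems with $O(m^2)$ subsystems. The implied constants are absolute: no smoothness, strong convexity, error bound or bound on the multipliers is needed. A similar result holds for problems with $m$ linking variables and bounded domains. In an oracle model with polynomially many subproblems per round, each of size at most $\sqrt n$, we show that $\Omega(m/\log n)$ rounds are necessary when $m\le\sqrt n$. For smooth, strongly convex problems with scalar variables and equality constraints only, two fixed decompositions with subproblems of size $O(m)$ give a linear rate independent of the constraint matrix.

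**Keywords:** decomposition methods, large-scale optimization, hierarchical coordination, random sampling, parallel complexity

## 1. Introduction

A large engineering system often consists of many subsystems that interact through a few shared quantities, such as mass, power or cost. Each subsystem has its own model and constraints, and only a limited number of models can be optimized together. A coordination method must recover the system optimum from such partial optimizations.

In this article, the design problem has the form

$$\operatorname{Min}_{\mathbf x}\ F(\mathbf x):=\sum_{i=1}^n f_i(\mathbf x_i)\quad\text{subject to}\quad\sum_{i=1}^n A_i\mathbf x_i=\mathbf c, \tag{1.1}$$

where $\mathbf c\in\mathbb R^m$, $m\ge1$, and each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. The local constraints of subsystem $i$ define the domain of $f_i$. Coupling inequalities can be included through slack variables. We assume that the optimal value $F^*$ is finite, and we are interested in the case where $n$ is much larger than $m$.

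Hierarchical overlapping coordination (HOC) was introduced by Macko and Haimes [10] and studied further in [21]. It fixes the linking variables of one decomposition, solves the resulting subproblems, and then passes to another decomposition. There is no master optimization problem, and every iterate is a feasible design. Park, Michelena, Kulkarni and Papalambros [18] gave a rank criterion under which the accumulation points are optimal. They obtained decompositions by a heuristic, and left open whether the fast convergence seen in their examples extends to other problems. Their criterion gives no rate, and it cannot hold when every variable has a bound.

Feasible block methods for (1.1) have since been studied extensively. List and Simon [9] and Tseng and Yun [22] select blocks of about $m+1$ variables by solving an auxiliary problem in all the variables. Randomized selection is analyzed in [14, 19]. The rates in these works involve smoothness constants, and the linear rates also need strong convexity or an error bound. For linear programs, the best step along a circuit gives a linear rate free of such constants [4], but finding that step is NP-hard [5]. Cutting-plane methods for the dual problem need $O(m\log(1/\varepsilon))$ rounds; see [16] for primal recovery. They use a master problem, and the logarithm contains a bound on the multipliers or a feasibility tolerance.

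We show that decompositions can be constructed so that the rate of HOC involves none of these quantities. The construction allows a subsystem to take part in several subproblems with fractional shares. Our results are the following.

1. For smooth, strongly convex objectives in scalar variables without bounds, there are two fixed decompositions with subproblems of size $O(m)$ whose rate does not depend on the constraint matrix (Theorem 3.1).
2. With bounds on the variables, decompositions chosen from the matrix alone can require exponentially many subproblems (Proposition 4.1).
3. If the subproblems have no duality gap, adaptively chosen decompositions with subproblems of size $O(m^2)$ halve a certified bound on the optimality gap every $O(m\log n)$ rounds in expectation (Theorem 4.4). This is the main result. It extends to problems with linking variables and bounded domains (Corollary 4.6).
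4. In an oracle model, this number of rounds is optimal up to a factor $O(\log^2 n)$ when $n$ is at least a constant times $m^4$ (Theorem 5.1).

The closest antecedent of the third result is Clarkson's reweighting algorithm [3, 6], which also has distributed [7] and approximate [1] versions. Clarkson's algorithm requires that a few constraints determine the solution. In (1.1), all $n$ subsystems influence the optimal multipliers, and all of them may have to move. We combine reweighting with a decomposition into circuits, as used in [4, 22], and with a sampling-and-discarding argument in the spirit of [2]. Random partitions with split subsystems were used for one-shot approximation in [13]. The lower bound follows Nemirovski's idea of information that is revealed in sequence [15].

## 2. HOC under linear coupling constraints

### 2.1. Decompositions with shared subsystems

A *splitting* replaces subsystem $i$ by $N_i\ge1$ copies. Copy $j$ belongs to subsystem $i(j)$ and has the share $\theta_j:=1/N_{i(j)}$. The split problem is

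$$\operatorname{Min}_{\mathbf z}\ \sum_j\theta_jf_{i(j)}(\mathbf z_j)\quad\text{subject to}\quad\sum_j\theta_jA_{i(j)}\mathbf z_j=\mathbf c. \tag{2.1}$$

A feasible point of (1.1) gives a feasible point $\mathbf z_j=\mathbf x_{i(j)}$ of (2.1) with the same value. Conversely, averaging the copies of each subsystem turns a feasible point of (2.1) into a feasible point of (1.1). By convexity, averaging does not increase the objective. The two problems are therefore equivalent.

A *decomposition* is a partition of the copies into *groups*. Its linking variables are the group totals

$$\mathbf y_S:=\sum_{j\in S}\theta_jA_{i(j)}\mathbf z_j .$$

Fixing them leaves one independent subproblem for each group $S$:

$$\operatorname{Min}\ \sum_{j\in S}\theta_jf_{i(j)}(\mathbf z_j)\quad\text{subject to}\quad\sum_{j\in S}\theta_jA_{i(j)}\mathbf z_j=\mathbf y_S. \tag{2.2}$$

### 2.2. Generic HOC algorithm

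Starting from a feasible point, the algorithm proceeds as follows.

**Step 1.** Choose a decomposition, and fix its linking variables at their current values.

**Step 2.** Solve the subproblems (2.2) in parallel, and return to Step 1.

Feasibility is preserved, and the objective never increases. In Section 3, Step 1 alternates between two decompositions of one split problem. In Section 4, the copies are averaged after each move, and a new splitting is chosen.

### 2.3. Optimality conditions

For a feasible point $\mathbf x$ and a price vector $\boldsymbol\lambda\in\mathbb R^m$, define

$$g_i(\boldsymbol\lambda):=\sup_{\mathbf z}\ \{f_i(\mathbf x_i)-f_i(\mathbf z)-\boldsymbol\lambda^tA_i(\mathbf z-\mathbf x_i)\}. \tag{2.3}$$

This is the amount that subsystem $i$ could save by acting alone at these prices. The function $g_i$ is closed, convex and nonnegative, and it may take the value $+\infty$. For a set $S$ of copies, put

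$$h_S(\boldsymbol\lambda):=\sum_{j\in S}\theta_jg_{i(j)}(\boldsymbol\lambda).$$

Start (2.2) from $\mathbf z_j=\mathbf x_{i(j)}$, and call the decrease in its objective the *gain* of a feasible solution. Every gain is at most $h_S(\boldsymbol\lambda)$, for every $\boldsymbol\lambda$. In Section 4 we assume that there is no duality gap:

**(A)** For every feasible $\mathbf x$ and every group $S$, the supremum of the gains equals $\inf_{\boldsymbol\lambda}h_S(\boldsymbol\lambda)$.

Condition (A) holds if all the domains are bounded. It also holds if each $f_i$ is a finite convex function restricted to a polyhedron, which includes the linearly constrained setting of [18]. See [20, Theorems 30.4 and 28.2]. The infimum need not be attained.

## 3. Convergence under linear equality constraints

In this section the variables are scalars, and $A=(\mathbf a_1,\dots,\mathbf a_n)$ has rank $m$. Each $f_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz derivative. Put $\kappa:=L/\mu$.

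We use two known results. The first, due to Kyng, Luh and Song [8], sharpens the solution of the Kadison–Singer problem [11]. For any vectors $\mathbf u_j$, there are signs such that

$$\Big\|\sum_j\pm\,\mathbf u_j\mathbf u_j^t\Big\|\le4\Big\|\sum_j\|\mathbf u_j\|^2\,\mathbf u_j\mathbf u_j^t\Big\|^{1/2}. \tag{3.1}$$

The second states that, for every even number of vertices, there is a 4-regular bipartite multigraph whose second largest adjacency eigenvalue is at most $2\sqrt3$ [12].

**Theorem 3.1.** *There are a splitting with at most $2n$ copies and two decompositions, depending only on $A$, with the following properties. Every group has at most $24000(m+1)$ copies. When HOC alternates between the two decompositions, every step after the first multiplies the optimality gap of (2.1) by at most $1-1/(1+24\kappa)$.*

**Proof:** If $n<4000(m+1)$, use a single group. Otherwise, multiply the constraints by a nonsingular matrix so that $AA^t=I$. This does not change the subproblems. Take

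$$N_i:=\max\{1,\lceil n\|\mathbf a_i\|^2/m\rceil\}.$$

The total number $N$ of copies lies between $n$ and $2n$. In the variables $\zeta_j:=\sqrt{\theta_j}\,z_j$, the objective $\tilde F$ of (2.1) has the same constants $\mu$ and $L$. The constraint matrix $V$ has the columns $\mathbf v_j:=\sqrt{\theta_j}\,\mathbf a_{i(j)}$, so $VV^t=I$ and $\|\mathbf v_j\|^2\le m/n$.

We first divide the copies into cells by repeated halving, as in [17]. Let $\mathbf u_j:=(\mathbf v_j,N^{-1/2})$ and $\delta:=(m+1)/n$. Write $G_C:=\sum_{j\in C}\mathbf u_j\mathbf u_j^t$, and let $G$ be the sum over all copies. Then $\|\mathbf u_j\|^2\le\delta$ and $\|G\|\le2$. Let $k\ge2$ be the largest integer with $2^k\delta\le1/1000$.

Starting with the set of all copies, divide every cell in two according to the signs in (3.1), and do this $k$ times. Let $E_l$ be the largest value of $\|2^lG_C-G\|$ among the cells at level $l$. Then $E_0=0$, and as long as $E_l\le1/2$,

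$$E_{l+1}\le E_l+4\sqrt{2.5\cdot2^l\delta}.$$

These increments sum to at most $15.3\sqrt{2^k\delta}<1/2$. Hence $E_k\le1/2$. The two diagonal blocks of $G_C$ show that each of the $2^k$ final cells satisfies

$$\tfrac12\,2^{-k}I\preceq\sum_{j\in C}\mathbf v_j\mathbf v_j^t\preceq\tfrac32\,2^{-k}I,\qquad|C|\le\tfrac32\,2^{-k}N\le6000(m+1). \tag{3.2}$$

Identify the cells with the edges of a multigraph as above with $2^{k-2}$ vertices on each side. Each vertex defines a group, namely the union of its four cells. The two sides give the two decompositions.

Let $\boldsymbol\zeta'$ and $\boldsymbol\zeta''$ be the results of consecutive steps, and let $\mathbf p'$ and $\mathbf p''$ be the gradients of $\tilde F$ at these points. Each group $S$ has a multiplier $\boldsymbol\lambda_S$, and

$$p'_j=-\boldsymbol\lambda_{S'}^t\mathbf v_j,\qquad p''_j=-\boldsymbol\lambda_{S''}^t\mathbf v_j,$$

where $S'$ and $S''$ are the groups containing $j$ in the two steps. Let $\bar{\boldsymbol\lambda}$ be the mean of all these multipliers, and put $R:=\sum_S\|\boldsymbol\lambda_S-\bar{\boldsymbol\lambda}\|^2$. The Laplacian of the multigraph has spectral gap at least $4-2\sqrt3>1/2$. Therefore (3.2) gives

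$$\|\mathbf p'-\mathbf p''\|^2\ge2^{-k-2}R,\qquad\|\mathbf p''+V^t\bar{\boldsymbol\lambda}\|^2\le6\cdot2^{-k}R .$$

The second step preserves its own linking variables, so $(\mathbf p'')^t(\boldsymbol\zeta'-\boldsymbol\zeta'')=0$. Convexity and smoothness then give

$$\tilde F(\boldsymbol\zeta')-\tilde F(\boldsymbol\zeta'')\ge\frac{\|\mathbf p'-\mathbf p''\|^2}{2L}.$$

Finally, by strong convexity,

$$\tilde F(\boldsymbol\zeta'')-F^*\le\frac{\|\mathbf p''+V^t\bar{\boldsymbol\lambda}\|^2}{2\mu}\le24\kappa\,\big(\tilde F(\boldsymbol\zeta')-\tilde F(\boldsymbol\zeta'')\big).$$

Rearranging proves the theorem. □

**Remark 3.2.** The group size is optimal up to a constant factor. If every $m$ columns of $A$ are independent, a group with at most $m$ copies cannot change $\mathbf x$. Since the theorem holds for every $A$, the variables may first be rescaled individually. A positive definite separable quadratic objective then has $\kappa=1$, whatever its coefficients.

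## 4. HOC under mixed constraints

### 4.1. Failure of fixed decompositions

Theorem 3.1 has no analogue once the variables are bounded.

**Proposition 4.1.** *Let the variables be scalars in $[0,1]$, and let every $m$ columns of $A$ be independent. Consider a fixed family of decompositions whose groups involve at most $s$ subsystems, where $m+1\le s\le n$. Suppose that HOC with this family converges to the optimal value for every right-hand side, linear objective and feasible starting point. Then the family has at least $(n/s)^{m+1}$ different groups.*

**Proof:** Let $C$ be a set of $m+1$ subsystems, and choose $\mathbf d\ne\mathbf 0$ supported on $C$ with $A\mathbf d=\mathbf 0$. Put $x_i=1/2$ on $C$ and $x_i=0$ elsewhere, and let $\mathbf c=A\mathbf x$. Give variable $i$ the unit cost $d_i$ if $i\in C$, and a large unit cost $K$ otherwise. The direction $-\mathbf d$ is feasible and improving, so $\mathbf x$ is not optimal.

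For each $l\in C$, choose $\boldsymbol\lambda_l$ with $d_i+\boldsymbol\lambda_l^t\mathbf a_i=0$ for all $i\in C\setminus\{l\}$. Take $K>\max_{i,l}|\boldsymbol\lambda_l^t\mathbf a_i|$. Then $\boldsymbol\lambda_l$ is an optimal multiplier for every group that omits subsystem $l$. Such a group keeps its copies outside $C$ at zero. By independence of the remaining columns, it leaves $\mathbf x$ unchanged.

Thus every set $C$ must be covered by some group. This requires at least $\binom n{m+1}/\binom s{m+1}\ge(n/s)^{m+1}$ groups. □

### 4.2. Finding decompositions

We now let the subproblems determine how many copies each subsystem receives. Put

$$r:=240(m+1),\qquad s:=4mr,\qquad T:=\lceil4(m+1)\log_2n\rceil .$$

If $n<s$, the whole problem is a single subproblem of the permitted size, so assume $n\ge s$. Let $N$ be the least multiple of $s$ with $N\ge2n$, and put $M:=N/r$. Then $N\le3n$ and $M\ge4m$.

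The algorithm maintains a feasible point $\mathbf x$ and a bound $U\ge F(\mathbf x)-F^*$. For example, $\sum_ig_i(\boldsymbol\lambda)$ is a valid initial bound whenever it is finite. The algorithm works in *phases*, during which $\mathbf x$ and the functions $g_i$ stay fixed. One pass through Steps 2–6 is a *round*.

**Step 1.** Stop if $U\le\varepsilon$. Otherwise begin a phase with $t:=U/(52M)$ and weights $w_i:=1$.

**Step 2.** Let $W:=\sum_iw_i$. Choose integers $N_i\ge nw_i/W$ with sum $N$, and split the subsystems accordingly. Put the copies in uniformly random order. Cut the list into groups of $s$ copies, and cut each group into $4m$ *bundles* of $r$ copies.

**Step 3.** Solve the subproblems in parallel. Each group $S$ returns either a feasible solution with gain at least $mt$, in which case it is *productive*, or a price $\boldsymbol\lambda_S$ with $h_S(\boldsymbol\lambda_S)\le2mt$.

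**Step 4.** If at least half of the groups are productive, adopt their solutions and leave the other copies unchanged. Average the copies to obtain the new $\mathbf x$, replace $U$ by $(1-1/416)U$, and go to Step 1.

**Step 5.** Otherwise, select an unproductive group $S$ uniformly at random. Retain its bundles $B$ with $h_B(\boldsymbol\lambda_S)\le t$. Find the point $\hat{\boldsymbol\lambda}$ of least Euclidean norm that satisfies $h_B(\hat{\boldsymbol\lambda})\le t$ for all retained bundles.

**Step 6.** Evaluate at $\hat{\boldsymbol\lambda}$ the function

$$\Phi(\boldsymbol\lambda):=\sum_{i=1}^n\min\{g_i(\boldsymbol\lambda)/t,\ N_i\}.$$

If $\Phi(\hat{\boldsymbol\lambda})>13M$, *reject* the round. Otherwise *accept* it, and double $w_i$ for every $i$ in

$$H:=\{i\mid g_i(\hat{\boldsymbol\lambda})>tN_i\}.$$

If $T$ rounds have been accepted in this phase, replace $U$ by $U/2$ and go to Step 1. If not, go to Step 2.

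Step 2 is possible because $\sum_i\lceil nw_i/W\rceil\le2n$. Under (A), at least one of the two outputs in Step 3 exists. The point in Step 5 exists and is unique, because the retained constraints define a closed convex set containing $\boldsymbol\lambda_S$.

### 4.3. Convergence

The first lemma shows that a price computed by one unproductive group is usually accepted by the whole system.

**Lemma 4.2.** *Conditional on all previous rounds, a round is rejected with probability at most $1/4$.*

**Proof:** For a family $\mathcal K$ of bundles, let $\boldsymbol\lambda(\mathcal K)$ be the point of least norm satisfying $h_B\le t$ for all $B\in\mathcal K$, if such a point exists. Call a group *misleading* if it contains a family $\mathcal K$ of at least $2m$ bundles for which $\boldsymbol\lambda(\mathcal K)$ exists and $\Phi(\boldsymbol\lambda(\mathcal K))>13M$. We claim that the group in any given position of the list is misleading with probability at most $1/8$.

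First, $\boldsymbol\lambda(\mathcal K)=\boldsymbol\lambda(\mathcal B)$ for some $\mathcal B\subset\mathcal K$ with $|\mathcal B|\le m$. If $\boldsymbol\lambda(\mathcal K)=\mathbf 0$, take $\mathcal B$ empty. Otherwise, the sets $\{h_B\le t\}$, $B\in\mathcal K$, have no common point in the open ball of radius $\|\boldsymbol\lambda(\mathcal K)\|$ about the origin. By Helly's theorem, the same is true of at most $m$ of these sets. Uniqueness of the point of least norm gives the assertion.

A misleading group therefore contains disjoint families $\mathcal B$ and $\mathcal B'$, with $|\mathcal B|\le m$ and $|\mathcal B'|=m$, such that

$$\Phi(\boldsymbol\lambda(\mathcal B))>13M\quad\text{and}\quad h_B(\boldsymbol\lambda(\mathcal B))\le t\ \text{ for all }B\in\mathcal B\cup\mathcal B'. \tag{4.1}$$

There are at most $3^{4m}=81^m$ choices for the positions of the two families. Fix one choice, and reveal the copies in $\mathcal B$. Suppose that $\boldsymbol\lambda=\boldsymbol\lambda(\mathcal B)$ exists and that $\Phi(\boldsymbol\lambda)>13M$. For every copy $j$, put

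$$\xi_j:=\min\{\theta_jg_{i(j)}(\boldsymbol\lambda)/t,\ 1\}.$$

Then $\sum_j\xi_j=\Phi(\boldsymbol\lambda)$.

Now reveal the bundles of $\mathcal B'$ one at a time. As long as all revealed bundles satisfy $h_B(\boldsymbol\lambda)\le t$, each contributes at most one to $\sum_j\xi_j$. Together they contribute at most $2m\le M$. The mean of $\xi_j$ over the unrevealed copies is therefore at least $12M/N=12/r$.

The next bundle $B$ is a uniformly random $r$-subset of the unrevealed copies. By Maclaurin's inequality, the expected product of nonnegative numbers over such a subset is at most the $r$-th power of their mean. Also, $e^{-\xi}\le1-(1-e^{-1})\xi$ on $[0,1]$. Hence

$$\Pr\{h_B(\boldsymbol\lambda)\le t\}\le e\,\mathbb E\prod_{j\in B}e^{-\xi_j}\le e\Big(1-\frac{12(1-e^{-1})}{r}\Big)^r\le e^{1-12(1-e^{-1})}<\frac1{648}.$$

Thus (4.1) has probability at most $648^{-m}$ for each choice of positions. A union bound gives $(81/648)^m\le1/8$, which proves the claim.

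In Step 5, fewer than $2m$ bundles are discarded, since $h_S(\boldsymbol\lambda_S)\le2mt$. More than $2m$ are retained, so a rejection implies that the selected group is misleading. Step 5 is reached only when more than half of the groups are unproductive. The probability of rejection is therefore at most twice the expected fraction of misleading groups, which is at most $1/4$. □

The second lemma shows that a long sequence of accepted rounds certifies a small optimality gap.

**Lemma 4.3.** *If $T$ rounds are accepted in one phase, then $F(\mathbf x)-F^*\le U/2$.*

**Proof:** In an accepted round, the inequality $\Phi(\hat{\boldsymbol\lambda})\le13M$ gives

$$\sum_{i\notin H}g_i(\hat{\boldsymbol\lambda})\le13Mt=\frac U4,\qquad\sum_{i\in H}\frac{w_i}W\le\sum_{i\in H}\frac{N_i}n\le\frac{13M}n\le\frac{39}r. \tag{4.2}$$

Since $39/240<(\ln2)/4$, the total weight after $T$ accepted rounds satisfies

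$$W\le n(1+39/r)^T\le n\,2^{T/(4(m+1))}. \tag{4.3}$$

Suppose that some feasible $\mathbf x^*$ has $F(\mathbf x)-F(\mathbf x^*)>U/2$. Put

$$\mathbf u_i:=A_i(\mathbf x_i^*-\mathbf x_i),\qquad\gamma_i:=f_i(\mathbf x_i)-f_i(\mathbf x_i^*).$$

Then $\sum_i\mathbf u_i=\mathbf 0$. By (2.3), $g_i(\boldsymbol\lambda)\ge\gamma_i-\boldsymbol\lambda^t\mathbf u_i$ for every $\boldsymbol\lambda$.

The all-ones vector belongs to the pointed polyhedral cone

$$\Big\{\boldsymbol\beta\in\mathbb R^n\ \Big|\ \boldsymbol\beta\ge\mathbf 0,\ \sum_i\beta_i\mathbf u_i=\mathbf 0\Big\}.$$

It is therefore a finite sum of vectors $\boldsymbol\beta^l$ on extreme rays of this cone. The support $C_l$ of each $\boldsymbol\beta^l$ has at most $m+1$ elements. Define

$$\Gamma_l:=\max\Big\{0,\sum_i\beta_i^l\gamma_i\Big\},\qquad\Gamma:=\sum_l\Gamma_l.$$

Then $\Gamma\ge\sum_i\gamma_i>U/2$. Since $\sum_i\beta_i^l\mathbf u_i=\mathbf 0$ and $g_i\ge0$, we also have

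$$\Gamma_l\le\sum_{i\in C_l}\beta_i^lg_i(\boldsymbol\lambda)\quad\text{for every }\boldsymbol\lambda.$$

Apply this at the price $\hat{\boldsymbol\lambda}$ of an accepted round. Using $\sum_l\beta_i^l=1$ and (4.2), we obtain

$$\sum_{l:\,C_l\cap H=\emptyset}\Gamma_l\le\sum_{i\notin H}g_i(\hat{\boldsymbol\lambda})\le\frac U4<\frac\Gamma2.$$

So in every accepted round, the sets $C_l$ that meet $H$ carry more than half of $\Gamma$. The sets $C_l$ and the numbers $\Gamma_l$ do not change during the phase. By averaging, some $C_l$ meets $H$ in more than $T/2$ accepted rounds. One of its at most $m+1$ members then has weight greater than $2^{T/(2(m+1))}$.

Comparison with (4.3) gives $T<4(m+1)\log_2n$, contrary to the definition of $T$. □

**Theorem 4.4.** *Suppose that Problem (1.1) satisfies* (A) *and that $n\ge s=960m(m+1)$. Start the algorithm of Section 4.2 from a feasible point whose optimality gap is at most $U_0$, and let $0<\varepsilon<U_0$. Then:*

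1. *Every iterate is feasible, the objective never increases, and $F(\mathbf x)-F^*\le U$ at all times. In particular, the output satisfies $F(\mathbf x)-F^*\le\varepsilon$.*
2. *The expected number of rounds is at most*
$$\tfrac43\,\lceil4(m+1)\log_2n\rceil\,\lceil416\ln(U_0/\varepsilon)\rceil .$$
3. *Each round uses at most $3n/s$ parallel subproblems with $s$ copies each, at most one least-norm problem involving a single group, and at most one evaluation of each $g_i$ in Step 6.*

**Proof:** Feasibility and monotonicity follow from Section 2.1. There are $M/(4m)$ groups, so Step 4 decreases $F$ by at least

$$\frac12\cdot\frac M{4m}\cdot mt=\frac{Mt}8=\frac U{416}.$$

The update of $U$ in Step 4 is therefore valid. The update in Step 6 is valid by Lemma 4.3. This proves the first assertion.

Every phase multiplies $U$ by at most $1-1/416$, so there are at most $\lceil416\ln(U_0/\varepsilon)\rceil$ phases. A phase contains at most $T$ rounds that are not rejected. By Lemma 4.2, its expected length is at most $4T/3$. This proves the second assertion. The third follows from the description of the algorithm. □

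**Remark 4.5.** The bound does not involve the matrices $A_i$, the dimensions $n_i$, or the shape of the local constraint sets. It holds even if (1.1) has no optimal multiplier. Randomness affects only the number of rounds, since the final accuracy is always certified. The only operations that involve all subsystems are scalar sums, the allocation and shuffling of copies, and the broadcast of one price per round.

### 4.4. Problems with linking variables

In the block-angular problems of [18], the subsystems share a vector $\mathbf y\in\mathbb R^m$ of linking variables. Let $\phi_i(\mathbf y)$ be the optimal cost of subsystem $i$ for a given $\mathbf y$, with value $+\infty$ if the subsystem is infeasible. The problem becomes

$$\operatorname{Min}_{\mathbf y}\ \sum_{i=1}^n\phi_i(\mathbf y). \tag{4.4}$$

**Corollary 4.6.** *Let the $\phi_i$ be closed convex functions whose domains are bounded and have a common point. Let $\Omega$ be the optimal value of (4.4), and suppose that a bound $U_0\ge\Omega-\sum_i\min\phi_i$ is known. For $0<\varepsilon<U_0$, a feasible $\mathbf y$ with cost at most $\Omega+\varepsilon$ can be found in an expected $O(m\log n\log(nU_0/\varepsilon))$ rounds, using subproblems with $O(m^2)$ subsystems.*

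**Proof:** We may assume $n\ge s$. The conjugates $\phi_i^*$ are finite everywhere. Apply Theorem 4.4 to the problem

$$\operatorname{Min}\ F(\boldsymbol\pi):=\sum_i\phi_i^*(\boldsymbol\pi_i)\quad\text{subject to}\quad\sum_i\boldsymbol\pi_i=\mathbf 0.$$

This problem satisfies (A), and its optimal value is $-\Omega$ by Fenchel duality. The starting point $\boldsymbol\pi=\mathbf 0$ has gap at most $U_0$. With $\mathbf y=-\boldsymbol\lambda$, the functions (2.3) are

$$g_i=\phi_i(\mathbf y)-\boldsymbol\pi_i^t\mathbf y+\phi_i^*(\boldsymbol\pi_i).$$

Minimizing $h_S$ is thus the original design problem for the subsystems in $S$, with shares and linear price terms.

Run the algorithm until $U\le\varepsilon/n$. Since $\sum_ig_i=\sum_i\phi_i(\mathbf y)+F(\boldsymbol\pi)$, a solution of (4.4) belongs to all $n$ closed convex sets $\{\mathbf y\mid g_i\le U\}$.

Clarkson's algorithm [3, 6] finds the point of least norm in a nonempty intersection of $n$ closed convex subsets of $\mathbb R^m$. It takes an expected $O(m\log n)$ rounds, each of which solves the same problem for $O(m^2)$ of the sets and tests the result against every set. The point $\mathbf y$ that it returns lies in every domain. Since $F(\boldsymbol\pi)\ge-\Omega$,

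$$\sum_i\phi_i(\mathbf y)-\Omega\le\sum_ig_i\le nU\le\varepsilon.\qquad\square$$

## 5. A lower bound on the number of rounds

The rate in Theorem 3.1 does not depend on $m$, whereas the rate in Theorem 4.4 does. We show that this dependence is necessary for algorithms that learn about the subsystems by solving small subproblems.

Consider problems with bounded domains, and define the dual functions

$$\psi_i(\boldsymbol\lambda):=\sup_{\mathbf z}\{-f_i(\mathbf z)-\boldsymbol\lambda^tA_i\mathbf z\}.$$

An algorithm knows the $A_i$, $\mathbf c$, and the starting point. It obtains further information by *queries*. A query consists of a set $S$ of at most $s$ subsystems and a closed convex function $\Theta(\boldsymbol\lambda,\boldsymbol\tau)$, possibly taking the value $+\infty$, that is nondecreasing in each component of $\boldsymbol\tau\in\mathbb R^S$. The answer is the infimum of

$$\omega(\boldsymbol\lambda):=\Theta\big(\boldsymbol\lambda,(\psi_i(\boldsymbol\lambda))_{i\in S}\big).$$

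If the infimum is finite and attained, the answer also contains the minimizer of least norm and the germs of the $\psi_i$, $i\in S$, at that point. The germs determine all optimal responses of these subsystems to that price.

The queries of one round are submitted simultaneously, and computation between rounds is unrestricted. The functions $g_i$ and $\psi_i$ differ by affine terms. Hence, on polyhedral problems, a round of Section 4.2 can be carried out in a bounded number of rounds with at most $n$ queries each.

**Theorem 5.1.** *Let $a\ge1$ be an integer, let $n\ge256$, and let $m,s\le\sqrt n$. Put*

$$b:=\lceil(a+1)\log_2n\rceil+4,\qquad p:=4(a+1),\qquad D:=\lfloor m/b\rfloor,\qquad T_0:=\lfloor(D-1)/p\rfloor,$$

*and suppose that $T_0\ge1$. Consider a randomized algorithm that uses fewer than $T_0$ rounds, with at most $n^a$ queries per round. There is a polyhedral problem (1.1) with bounded domains and a nonoptimal feasible starting point on which the algorithm returns a better feasible point with probability at most $1/8$.*

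**Proof:** Take $A_i=I$, $\mathbf c=\mathbf 0$, and the starting point $\mathbf x=\mathbf 0$. We specify finite polyhedral functions $\psi_i$ with minimum zero, and set $f_i(\mathbf z):=\psi_i^*(-\mathbf z)$. These $f_i$ are polyhedral with bounded domains. Moreover, $F(\mathbf 0)=0$ and $F^*=-\min\sum_i\psi_i$.

Select $D$ disjoint blocks $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^D$ of $b$ coordinates. Choose independent uniform keys $\mathbf e_1,\dots,\mathbf e_D\in\{-1,1\}^b$, and put $\sigma_k(\boldsymbol\lambda):=b-\mathbf e_k^t\boldsymbol\lambda^k$. Define the affine functions

$$\ell_0:=\sigma_1,\qquad\ell_k:=\frac{\sigma_{k+1}}{4b}-\sigma_k\quad(0<k<D),\qquad\ell_D:=\frac12-\sigma_D.$$

Let $\psi^\circ$ be the $\ell_1$-distance to the cube $[-1,1]^m$. Independently of the keys, choose distinct indices $i_0,\dots,i_D$ uniformly at random. In the instance $I_k$, subsystem $i_j$ has the function $\max\{\psi^\circ,\ell_j\}$ for $0\le j\le k$. All other subsystems have the function $\psi^\circ$. Each of these functions has minimum zero.

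In $I_{D-1}$, all the functions vanish at a point of the cube with $\boldsymbol\lambda^k=\mathbf e_k$ for every $k$. The starting point is therefore optimal. In $I_D$, a common zero would satisfy $\sigma_1\le0,\dots,\sigma_D\le0$ and $\sigma_D\ge1/2$, which is impossible. The sum is coercive, so its minimum is positive and the starting point is not optimal.

We next show that subsystem $i_j$, for $j\ge1$, looks ordinary unless its key is used. Suppose that the sign pattern of $\boldsymbol\lambda^j$ differs from $\mathbf e_j$, and let $\bar{\boldsymbol\lambda}$ be the projection of $\boldsymbol\lambda$ onto the cube. Then $\sigma_j(\bar{\boldsymbol\lambda})\ge1$, while every $\sigma_k$ is at most $2b$ on the cube. Hence $\ell_j(\bar{\boldsymbol\lambda})\le-1/2$. The linear coefficients of $\ell_j$ have absolute value at most one, so

$$\ell_j(\boldsymbol\lambda)\le\psi^\circ(\boldsymbol\lambda)-\tfrac12. \tag{5.1}$$

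Thus $\max\{\psi^\circ,\ell_j\}=\psi^\circ$ near $\boldsymbol\lambda$.

Assign a *test pattern* to each query on each instance. If $\omega$ attains a finite minimum, use the sign pattern of its minimizer of least norm. Otherwise, if $\omega\not\equiv+\infty$, use a minimizing sequence with a constant sign pattern. If $\omega\equiv+\infty$, use the zero pattern.

Suppose that the functions $\psi_i$ are increased but remain unchanged near all points with the test pattern. Then the answer does not change. Indeed, $\omega$ can only increase, its infimum stays the same, and no new minimizer appears. The minimizer of least norm, if there is one, remains a minimizer with the same germs.

Fix the random choices of the algorithm. Append a final round that evaluates its output, using

$$f_i(\mathbf x_i)=-\inf_{\boldsymbol\lambda}\{\boldsymbol\lambda^t\mathbf x_i+\psi_i(\boldsymbol\lambda)\}.$$

We may assume that there are now exactly $T_0$ rounds. For $q=1,\dots,T_0$, put $k=(q-1)p$, and consider the queries made in round $q$ of the run on $I_k$. They depend only on $i_0,\dots,i_k$ and $\mathbf e_1,\dots,\mathbf e_{k+1}$. Call such a query *bad* if either of the following holds.

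1. Its set $S$ contains all of $i_{k+1},\dots,i_{k+p}$.
2. For some $l$ with $k<l\le k+p$ and some $j>l$, block $j$ of its test pattern on $I_{l-1}$ equals $\mathbf e_j$.

The first event has probability at most

$$\Big(\frac s{n-D}\Big)^p\le\Big(\frac2{\sqrt n}\Big)^p\le n^{-(a+1)}.$$

The test pattern on $I_{l-1}$ is independent of $\mathbf e_{l+1},\dots,\mathbf e_D$, so the second event has probability at most $pD2^{-b}$. Since $T_0p\le D\le\sqrt n$, the probability that any query is bad is at most

$$n^{-1/2}+n^{a+1}2^{-b}\le1/8.$$

Assume that no query is bad. We prove by induction on $q$ that the first $q$ rounds are identical on all instances $I_{k'}$ with $k'\ge qp$. By the induction hypothesis, the queries of round $q$ are those considered above. Each of them omits some $i_l$ with $(q-1)p<l\le qp$. On its set $S$, the instances $I_{l-1}$ and $I_{k'}$ differ only in subsystems $i_j$ with $j>l$. By (5.1), these subsystems are unchanged near all points with the test pattern. The answer on $I_{k'}$ is therefore the same as on $I_{l-1}$, which completes the induction.

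Since $T_0p\le D-1$, the algorithm produces the same output with the same objective value on $I_{D-1}$ and $I_D$. No feasible point of $I_{D-1}$ has a negative value. The algorithm therefore succeeds on the random instance $I_D$ with probability at most $1/8$, and the same bound holds for some fixed choice of keys and indices. □

**Remark 5.2.** For fixed $a$, the lower bound has order $m/\log n$. It applies to the group size of Theorem 4.4 when $n\ge s^2$. Giving the algorithm the exact optimality gap does not help, because by symmetry all the instances $I_D$ have the same gap.

## 6. Conclusion

For separable convex problems with $m$ coupling constraints and no duality gaps in the subproblems, decompositions can always be found for which HOC converges linearly. The subproblems involve $O(m^2)$ subsystems, and the rate depends only on $m$ and $\log n$. The number of rounds needed to halve the error bound is optimal up to logarithmic factors in the model of Section 5.

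These results count rounds of subproblem solutions and do not bound the cost of an individual subproblem. The constants have not been optimized, no computational tests are reported, and Theorem 3.1 is an existence result. When a moderate bound on the multipliers is known, a dual cutting-plane method may need fewer rounds. It remains open whether subproblems of size $O(m)$ suffice in Theorem 4.4, and whether the factors $m$ and $\log(1/\varepsilon)$ must appear as a product.
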